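# The Price of Exact Totals in Privately Released Counters

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A system that adds noise to its counters must still report sensible values: integers that never decrease and that add up to any totals published without noise. We determine what this costs a $(d^*,\epsilon)$-private mechanism, $\epsilon\le1$, that must answer each of $n$ reads immediately.

For a $k\times l$ table of counters with exact row and column totals, the optimal error on sufficiently long streams is $\binom{k+l-2}{k-1}$, up to factors polynomial in $k$, $l$, $1/\epsilon$ and $\log n$. For a square table of side $\lceil\ln^2 n\rceil$ and constant $\epsilon$, it is $n^{1/2+o(1)}$. In contrast, the error is polylogarithmic if the totals may be perturbed, the reports may decrease, or the stream is known in advance.

We also treat every integer matrix of totals, in the model where each read may carry public bounds on the increments. There the optimal error on long streams is, up to similar factors, the width of the zonotope generated by the matrix's Graver basis.

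**Keywords:** Differential privacy; continual release; invariants; side channels

## 1. INTRODUCTION

Software that reads counters relies on their invariants. Xiao, Reiter and Zhang [25] met this problem when they used the tree mechanism [7, 11] to suppress side channels in `procfs`. Noise made counters run backwards and contradict one another, so their system repairs each answer before returning it. The repair must respect earlier answers. It must also respect unprotected fields, such as the machine's uptime, which enter the invariants at their exact values.

Repair is post-processing and so preserves privacy. Its effect on accuracy was measured in [25] but not bounded. For a single release, a bound is easy: the nearest consistent answer has at most twice the original error. For a stream this argument fails, because an answer that is consistent now may rule out every accurate answer later.

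We show that the failure is inherent, and we determine its size. Suppose a kernel counts the time each of $k$ processes spends on each of $l$ cores, and publishes the per-process and per-core totals exactly. Let

$$V=\binom{k+l-2}{k-1}-1 .$$

On long streams, every private and consistent mechanism has error $\Omega(V)$. This is about $4^k$ for a square table, although the table has only $k^2$ counters.

Our contributions, all for integer counters and $\epsilon\le1$, are the following.

- **Arbitrary totals.** Suppose each read fixes the totals $Ax$ and may also bound each counter's increment. On long streams the optimal error is an explicit quantity $\rho(A)$, up to factors polynomial in the number of counters, $1/\epsilon$ and $\log n$ (Theorem 1).
- **Tables.** With only monotonicity and exact row and column totals, the corresponding quantity is $V$. Tables of polylogarithmic size already force error $n^{1/2-o(1)}$ at constant $\epsilon$, and this exponent is tight (Theorem 2).
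- **Marginals.** Consider tables with a fixed number of attributes, each with $k$ values. If one exact marginal determines all the others, the error is polynomial in $k$, $1/\epsilon$ and $\log n$. Otherwise it is exponential in $k$ on long streams (Theorem 3).

The lower bounds apply to all mechanisms and use streams fixed in advance.

Sec. 2 reviews earlier work and Sec. 3 gives background. Sec. 4 presents our mechanism and Sec. 5 instantiates it. Sec. 6 gives the lower bounds and the main theorems. Secs. 7 and 8 discuss limitations and conclude. All proofs are in App. A.

## 2. RELATED WORK

Private continual counting is due to Dwork et al. [11] and Chan et al. [7]. Xiao et al. [25] analyzed it under metric privacy [8]. Its optimal maximum error under pure privacy with fixed $\epsilon$ is now known to be $\Theta(\log^2n)$ [3, 16]. Jain et al. [18] proved polynomial gaps between continual and one-time release for certain maximization and selection problems. Cohen et al. [10] proved a logarithmic lower bound that depends on answering online. Our gap concerns plain counting, and it disappears when the same stream is processed offline.

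Consistency of a single release has been studied extensively (e.g., [17]), and exact totals are central to the U.S. Census system [1]. Comparing only datasets that share the exact statistics follows [19]; see [9, 12] for mechanisms. Bun et al. [6] keep synthetic longitudinal data consistent over time for two classes of queries. We know of no earlier characterization of the error caused by exact totals under continual release.

Our proofs draw on several ideas from outside privacy. In the balancing games of Spencer [21] and Bárány [4], one player names a vector and the other chooses its sign. Bárány showed that the zonotope of the vectors governs this game. The first player there sees the current position, which the author of a fixed stream does not. We instead play against the mechanism's *expected* error, which privacy forces to move.

Bounded cumulative rounding error on polytopes is studied in [2, 24], and our mechanism for short streams uses Blackwell's steering rule [5]. Graver bases [14] and Minkowski sums of fibers [22, 23] are standard in integer programming. The polytope behind our table mechanism is, up to translation, the secondary polytope of a product of two simplices [13]. We also use a standard packing argument [15].

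## 3. BACKGROUND

Throughout, $n\ge2$ and $0<\epsilon\le1$. The letter $C$ denotes a sufficiently large absolute constant. Inequalities between vectors, and positive and negative parts $v^\pm$, are taken entrywise.

### 3.1 Counters with Exact Totals

There are $p$ protected counters. Their values at read $i$ form $x[i]\in\mathbb Z^p$, with $x[0]=0$ and increments $\Delta[i]=x[i]-x[i-1]$. At read $i$, the unprotected fields determine a public set $K[i]\subseteq\mathbb Z^p$ containing $\Delta[i]$.

An *invariant system* $\mathcal K$ is the family of nonempty sets that can occur. For an integer matrix $A$ we consider two systems:

- $\mathcal K_+(A)$ consists of the sets $\{z\in\mathbb Z^p: Az=b,\ z\ge0\}$. It expresses integrality, monotonicity and exactness of the totals $Ax[i]$.
- $\mathcal K(A)$ consists of the sets $\{z\in\mathbb Z^p:Az=b,\ \mathsf{lo}\le z\le\mathsf{hi}\}$ with $0\le\mathsf{lo}\le\mathsf{hi}\le\infty$. It can also express rate limits, or public knowledge that a counter was idle.

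For $2\le k\le l$, let $\mathcal T_{k,l}$ denote $\mathcal K_+(A)$ when $A$ computes the row and column sums of a $k\times l$ table.

### 3.2 $d^*$-Privacy

Summing the metric of [25] over the counters gives

$$d^*(x,x')=\sum_{i}\|\Delta[i]-\Delta'[i]\|_1 .$$

A mechanism is $(d^*,\epsilon)$-private if, for any two streams compatible with the same sets $K[1],\dots,K[n]$, the probabilities of any output event differ by a factor of at most $\exp(\epsilon\, d^*(x,x'))$.

Let $L=\lfloor\log_2n\rfloor+1$. Given $c[1],\dots,c[n]\in\mathbb R^M$, the *tree mechanism with scale $b$* releases the sum over each completed dyadic block of reads, adding independent $\mathsf{Lap}(b)$ noise to each coordinate. There are fewer than $2n$ blocks. Each read lies in at most $L$ blocks, and each prefix is a disjoint union of at most $L$ blocks. By a union bound, with probability at least $5/6$ every coordinate of every prefix sum is estimated to within

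$$Lb\ln(12nM).\tag{1}$$

### 3.3 Graver Bases

Write $g\sqsubseteq v$ if $g_jv_j\ge0$ and $|g_j|\le|v_j|$ for all $j$. The *Graver basis* of $A$ consists of the $\sqsubseteq$-minimal nonzero integer vectors in $\ker A$. It is finite, and every integer $v\in\ker A$ is a sum of at most $\|v\|_1$ Graver elements $g\sqsubseteq v$, with repetition [14, 22].

Let $\mathcal G(A)$ contain one vector from each pair $\pm g$ in the basis. By minimality, its members are pairwise non-parallel. Define

$$\rho(A)=\max_j\sum_{g\in\mathcal G(A)}|g_j|,\qquad \gamma(A)=\max_{g\in\mathcal G(A)}\|g\|_1 .$$

Thus $\rho(A)$ is the largest coordinate width of the zonotope $\sum_g[0,g]$. If $A$ is totally unimodular, all Graver entries are $0$ or $\pm1$. If $A$ is the incidence matrix of a directed graph, the Graver elements are the signed simple cycles of the underlying graph [22].

## 4. DESIGN OF A CONSISTENT MECHANISM

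### 4.1 Threat Model

The observer sees all sets $K[i]$ and all reports $\hat x[i]$. We require a mechanism to be:

- *private*, as in Sec. 3.2;
- *online*: $\hat x[i]$ depends only on its coins and the data of reads $1,\dots,i$;
- *consistent*: $\hat\Delta[i]=\hat x[i]-\hat x[i-1]$ always lies in $K[i]$, where $\hat x[0]=0$.

It has *error* $\alpha$ if, on every fixed input, $\max_i\|\hat x[i]-x[i]\|_\infty\le\alpha$ with probability at least $2/3$. Let $\mathrm{err}(\mathcal K,n,\epsilon)$ be the infimum of the achievable errors.

The difficulty lies in meeting all the requirements at once.

**PROPOSITION 1.** *For $\mathcal K_+(A)$, error $O(\epsilon^{-1}\log^3(np))$ is privately achievable if any one of the following is dropped: online operation, monotonicity, or exactness of the totals.*

### 4.2 Design Overview

The mechanism stores the difference $x-\hat x$ in a collection of bins of fixed capacity. It learns enough about the bins through noisy counters to make half of each bin's content public. It then rearranges these public halves, without changing their sum, so that every bin is well stocked with its best element for one common linear objective $\theta$.

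It reports an increment that is optimal for $\theta$. Whatever the true increment was, the discrepancy can be recorded by exchanging only these well-stocked elements. Hence no bin is overdrawn.

Formally, a *bin* $\beta$ consists of:

- a polytope $P_\beta=\{y\ge0:M_\beta y=\mathbf 1\}$ in at most $\kappa$ coordinates, whose vertex set $Q_\beta$ consists of $0/1$ vectors;
- a linear map $\phi_\beta$ into $\mathbb R^p$ that is injective on $Q_\beta$.

Fix a set of $N$ bins. Call $\theta\in\mathbb R^p$ *generic* if, in each bin, $\langle\theta,\phi_\beta(q)\rangle$ has a unique maximizer $q^*_\beta\in Q_\beta$. A *$\theta$-move* is a vector $\phi_\beta(q-q_\beta^*)$ with $q\in Q_\beta$.

The bins *cover* $\mathcal K$ if, for every $K\in\mathcal K$, $\tilde\Delta\in\mathbb R^p$, $\tau>0$ and generic $\theta$, some $\hat\Delta\in K$ has this property:

$$\begin{gathered}\text{for all }\Delta\in K\text{ with }\|\Delta-\tilde\Delta\|_\infty\le\tau,\\ \Delta-\hat\Delta\text{ is a sum of at most }2p\tau\ \theta\text{-moves.}\end{gathered}\tag{2}$$

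Let $Z=\sum_\beta\phi_\beta(P_\beta)$. The *width* $W$ of the bins is the largest coordinate width of $Z$:

$$W=\max_j\sum_\beta\Big(\max_{q\in Q_\beta}\phi_\beta(q)_j-\min_{q\in Q_\beta}\phi_\beta(q)_j\Big).$$

### 4.3 Mechanism Design

Assume the bins cover $\mathcal K$, and set

$$\tau=\frac2\epsilon\ln(6np),\qquad T=\lceil2p\tau\rceil,\qquad b=\frac{4\kappa TL}{\epsilon},$$
$$\nu=Lb\ln(12nN\kappa),\qquad\Lambda=4\kappa\nu+2(p+1)T .$$

The content $y_\beta$ of a bin starts at a public point $y^0_\beta\in\Lambda P_\beta$. It changes by public transfers and by private updates $c[i]=(c_\beta[i])_\beta$. The updates are fed to a tree mechanism with scale $b$. Adding their noisy sum to $y^0_\beta$ and the transfers gives an estimate $\tilde y_\beta$.

At read $i$ the mechanism does the following, making all choices by fixed rules.

1. **Measure.** Compute $\tilde\Delta[i]$ by adding $\mathsf{Lap}(2/\epsilon)$ noise to each coordinate of $\Delta[i]$.
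2. **Withdraw.** For each bin choose $u_\beta\in\frac\Lambda2P_\beta$ with $u_\beta\le(\tilde y_\beta-\nu\mathbf 1)^+$. If this is impossible, use a fixed point of $K[i]$ as $\hat\Delta[i]$, set $c[i]=0$, and skip the remaining steps.
3. **Rearrange.** By Carathéodory's theorem, write
$$\sum_\beta\phi_\beta(u_\beta)=\frac\Lambda2\sum_{t=0}^p\lambda_tv_t,$$
where the $v_t$ are vertices of $Z$ and the $\lambda_t$ are convex weights with $\lambda_0\ge1/(p+1)$. Write $v_t=\sum_\beta\phi_\beta(q_{t,\beta})$ with $q_{t,\beta}\in Q_\beta$. Put $u'_\beta=\frac\Lambda2\sum_t\lambda_tq_{t,\beta}$, and add the transfer $u_\beta'-u_\beta$ to $y_\beta$.
4. **Report.** Choose $\theta$ whose unique maximizer over $Z$ is $v_0$. A face of a Minkowski sum is the sum of the corresponding faces, so $\theta$ is generic and $q_\beta^*=q_{0,\beta}$. Choose $\hat\Delta[i]\in K[i]$ satisfying (2) for $\tilde\Delta[i]$.
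5. **Record.** Write $\Delta[i]-\hat\Delta[i]$ as a sum of at most $T$ $\theta$-moves. Let $c_\beta[i]$ be the sum of the vectors $q-q_\beta^*$ over the moves in bin $\beta$, and add it to $y_\beta$. If no such representation exists, set $c[i]=0$.

**PROPOSITION 2.** *The mechanism is online, consistent and $(d^*,\epsilon)$-private.*

**PROPOSITION 3.** *Its error is at most $\Lambda W=O\big(W\kappa^2p^2\epsilon^{-2}\ln^4(npN\kappa)\big)$.*

### 4.4 Short Streams

When $W$ is much larger than $\sqrt n$, it is better to steer directly toward the noisy counter values.

**PROPOSITION 4.** *For every $A$, $\mathrm{err}(\mathcal K(A),n,\epsilon)=O\big(\sqrt n\,p\,\epsilon^{-1}\ln^2(np)\big)$. The same bound holds for $\mathcal K_+(A)$.*

## 5. INSTANTIATION

For a general matrix we use one bin for each $g\in\mathcal G(A)$. Its polytope is $\{(y_1,y_2)\ge0:y_1+y_2=1\}$, and its map is $\phi(y)=y_1g$.

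**PROPOSITION 5.** *If $\ker A\ne0$, these bins cover $\mathcal K(A)$, with $\kappa=2$, $W=\rho(A)$ and $N\le p\rho(A)$.*

For a square table this would use one bin per cycle, or $2^{\Theta(k\log k)}$ bins. When increments have no upper bounds, all cycles on the same rows and columns can share a bin.

We take one bin for each row set $I$ and column set $J$ with $|I|=|J|\ge2$. Its polytope consists of the doubly stochastic matrices on $I\times J$, and $\phi$ pads a matrix with zeros. By the Birkhoff–von Neumann theorem [20], the vertices are the perfect matchings between $I$ and $J$.

**PROPOSITION 6.** *These bins cover $\mathcal T_{k,l}$, with $\kappa=k^2$, $W=V$ and $N\le klV$.*

## 6. EVALUATION

We now show that both widths are unavoidable. Props. 7 and 8 hold even if $\hat\Delta[i]$ need only lie in the convex hull of $K[i]$.

### 6.1 Lower Bounds

Fix a coordinate $j$ and a vector $\theta$. Let $K\in\mathcal K$ and $a,a'\in K$. Define the *height* $h=a'_j-a_j$ and the *slope* $s=-\langle\theta,a'-a\rangle/h$. The triple $(K,a,a')$ is a *switch* if $h\ge1$ and:

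- every $z\in K$ satisfies $a_j\le z_j\le a'_j$;
- both $a$ and $a'$ maximize $\langle\theta,z\rangle+sz_j$ over $K$.

On input $a$ or $a'$, no report can reduce the error $x-\hat x$ in the direction $\theta+se_j$. Privacy also prevents the mechanism from always being right on both inputs. Switches with different slopes make these mistakes accumulate.

**PROPOSITION 7.** *Suppose $\mathcal K$ has finitely many switches for the same $j$ and $\theta$, whose heights sum to $H$ and whose slopes differ pairwise by at least $\sigma\in(0,1]$. Suppose each has $\|a'-a\|_1\le\gamma$ and a set $K$ of $\ell_\infty$-diameter at most $D$. Put $S=\|\theta\|_1+\max|s|+1$. Then every achievable error $\alpha$ and every integer $B\ge1$ satisfy*

$$\frac\alpha B+D\ \ge\ \min\left\{\frac H{12},\ \frac{\sigma\lfloor n/B\rfloor}{36\,S\,e^{\epsilon\gamma B}}\right\}.$$

A random perturbation of $\theta$ separates the slopes.

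**PROPOSITION 8.** *Suppose a finite nonempty family of triples are switches, for a common $j$, for every $\theta\in\theta_0+[0,1]^p$. Suppose their differences $g=a'-a$ are pairwise non-parallel and have $\|g\|_1\le\gamma$. Suppose each set $K$ has $\ell_\infty$-diameter at most $D=\max\|g\|_\infty$. Put $H=\sum g_j$ and $Y=\|\theta_0\|_1+p$.*

*(a) If $n\ge\max\{e^{2\epsilon\gamma},(2\gamma HY/\epsilon)^C\}$, then*
$$\mathrm{err}(\mathcal K,n,\epsilon)\ge \frac{H\ln n}{144\,\epsilon\gamma}\ge \frac H{72}.$$

*(b) If $D=1$, then for every $n$,*
$$\mathrm{err}(\mathcal K,n,\epsilon)+1\ge\frac1{576}\min\Big\{H,\sqrt{ne^{-\epsilon\gamma}/Y}\Big\}.$$

### 6.2 The Optimal Error

**THEOREM 1.** *Let $A$ be an integer matrix with $p$ columns and nonzero kernel. Put $\rho=\rho(A)$ and $\gamma=\gamma(A)$. If $n\ge\max\{e^{2\epsilon\gamma},(2p\rho/\epsilon)^C\}$, then*

$$\frac{\rho}{72}\ \le\ \frac{\rho\ln n}{144\,\epsilon\gamma}\ \le\ \mathrm{err}(\mathcal K(A),n,\epsilon)\ \le\ \frac{C\rho\,p^2\ln^4n}{\epsilon^2}.$$

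*If $A$ is totally unimodular and $\epsilon\le1/\gamma$, then for every $n$ the quantity $1+\mathrm{err}(\mathcal K(A),n,\epsilon)$ equals $\min\{\rho,\sqrt n\}$ up to factors polynomial in $p$, $1/\epsilon$ and $\log n$.*

For example, take traffic counters on the links of a network, with exact net flow at each node and public time-varying capacities. Then $\rho$ is the largest number of simple cycles through one link.

**THEOREM 2.** *Let $2\le k\le l$ and $V=\binom{k+l-2}{k-1}-1$.*

*(a) If $n\ge(2V/\epsilon)^C$, then*
$$\frac{V\ln n}{288\,\epsilon k}\ \le\ \mathrm{err}(\mathcal T_{k,l},n,\epsilon)\ \le\ \frac{CVk^6l^2\ln^4n}{\epsilon^2}.$$

*(b) If $\epsilon\le1/k$, then for every $n$ the quantity $1+\mathrm{err}(\mathcal T_{k,l},n,\epsilon)$ equals $\min\{V,\sqrt n\}$ up to factors polynomial in $l$, $1/\epsilon$ and $\log n$.*

*(c) For fixed $\epsilon$ and $k=l=\lceil\ln^2n\rceil$, $\mathrm{err}(\mathcal T_{k,l},n,\epsilon)=n^{1/2+o(1)}$.*

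**THEOREM 3.** *Fix a number $r$ of attributes and a nonempty family $\mathcal F$ of sets of attributes. Let each attribute take $k\ge2$ values, and let $A$ compute the marginal table of each member of $\mathcal F$.*

*(a) If one member of $\mathcal F$ contains all the others, then $\mathrm{err}(\mathcal K_+(A),n,\epsilon)\le\mathrm{poly}(k,\log n,1/\epsilon)$.*

*(b) Otherwise, $\mathrm{err}(\mathcal K_+(A),n,\epsilon)\ge4^k/\mathrm{poly}(k)$ whenever $n\ge(2^k/\epsilon)^{C_r}$.*

*The polynomials and the constant $C_r$ depend only on $r$.*

## 7. DISCUSSION

**Choosing which fields to protect.** Leaving a harmless total unprotected may seem to improve utility. Theorem 2 and Prop. 1 show that it can increase the worst-case error of the other fields exponentially. Where totals cross, it can be far better to recompute them from the noised counters.

**Security limitations.** Privacy here compares streams with the same public data. It does not limit what the exact totals themselves reveal.

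**Utility limitations.** The lower bounds concern worst-case streams, and typical workloads may be easier. We have not optimized the polynomial factors or the power of $\log n$. The mechanism maintains $N$ bins and solves integer programs, and we have not implemented it.

**Other invariants.** For $\mathcal K_+(A)$, the upper bound of Theorem 1 always applies, but tables show that it need not be tight. A formula for every such system remains open. Our model also does not cover general inequalities between cumulative values, which occur in [25]. We make no claim that the particular invariants listed there are expensive.

## 8. CONCLUSION

Restoring invariants costs at most a factor of two for a single release, but it can cost an exponential factor for a stream. On long streams, the cost is governed by the Graver basis when increments carry public bounds. For monotone tables with exact margins, it is governed by a binomial coefficient. One mechanism attains both bounds up to factors polynomial in the number of counters, $1/\epsilon$ and $\log n$.

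## APPENDIX

## A. PROOFS

**Proof of Prop. 1.** Run the tree mechanism on the increments with scale $L/\epsilon$. This is $(d^*,\epsilon)$-private. By (1), with probability at least $5/6$ its estimates $\tilde x[i]$ have error at most $\nu_0=L^2\ln(12np)/\epsilon$.

Offline, output a consistent stream nearest to $\tilde x$ in the maximum norm. Without monotonicity, output at each read a nearest integer vector with the correct totals. In both cases the truth is a candidate, so the error is at most $2\nu_0$.

Without exactness, round each estimate, take running maxima starting from $0$, and recompute the totals. The true counters are nondecreasing, so each has error at most $\nu_0+1/2$. □

**Proof of Prop. 2.** The mechanism is online and consistent by construction.

Let the *transcript* consist of all vectors $\tilde\Delta[i]$ and all noisy block sums, in order of creation. Steps 2–4 use only the transcript so far and the public sets. It therefore suffices to prove that the transcript is private.

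Its density is a product of Laplace densities, whose centers are determined by the stream and earlier parts of the transcript. Fix a transcript and compare streams $x$ and $x'$. The factors from step 1 have ratio at most $\exp(\epsilon d^*(x,x')/2)$.

Given the transcript, $c[i]$ depends on the stream only through $\Delta[i]$. Since the streams are integral, $c[i]$ and $c'[i]$ differ for at most $d^*(x,x')$ reads. Always $\|c[i]\|_1\le\kappa T$, and each read lies in at most $L$ blocks. The remaining factors therefore have ratio at most

$$\exp\big(2\kappa TL\,d^*(x,x')/b\big)=\exp(\epsilon d^*(x,x')/2).\qquad\square$$

**Proof of Prop. 3.** With probability at least $5/6$, every noise value in step 1 has magnitude at most $\tau$. By (1), with probability at least $5/6$, every estimate $\tilde y_\beta$ is within $\nu$ of $y_\beta$ in each coordinate. Assume both events. We show by induction that after each read

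$$y_\beta\in\Lambda P_\beta\ \text{ for all }\beta,\qquad x[i]-\hat x[i]=\sum_\beta\phi_\beta(y_\beta-y^0_\beta).\tag{3}$$

This holds initially, and it implies error at most $\Lambda W$.

*Step 2 succeeds.* By Carathéodory's theorem for cones, $y_\beta=\sum_tw_tq_t$ with at most $\kappa$ terms, $w_t\ge0$ and $q_t\in Q_\beta$. Applying $M_\beta$ gives $\sum_t w_t=\Lambda$.

Put $y'=\sum_t(w_t-2\nu)^+q_t$. In any coordinate where $y'$ is positive, some term has lost the full $2\nu$. Hence

$$y'\le(y_\beta-2\nu\mathbf 1)^+\le(\tilde y_\beta-\nu\mathbf 1)^+\le y_\beta .$$

The weights of $y'$ sum to at least $\Lambda-2\kappa\nu\ge\Lambda/2$. Scaling $y'$ down gives a valid $u_\beta$. The last inequality also shows that every valid choice satisfies $u_\beta\le y_\beta$.

*No bin is overdrawn.* By (2), step 5 finds its representation. The new content is

$$(y_\beta-u_\beta)+u'_\beta+\sum(q-q^*_\beta),$$

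where the sum has at most $T$ terms. It is nonnegative because

$$u_\beta'\ge\frac{\Lambda}{2(p+1)}\,q_\beta^*\ge Tq_\beta^* .$$

Its image under $M_\beta$ is still $\Lambda\mathbf 1$, so it lies in $\Lambda P_\beta$.

Finally, $\sum_\beta\phi_\beta(u'_\beta-u_\beta)=0$, and the moves sum to $\Delta[i]-\hat\Delta[i]$. This proves (3). □

**Proof of Prop. 4.** Use $\tau$, $T$ and step 1 of Sec. 4.3. Also run the tree mechanism on the increments with scale $2L/\epsilon$, obtaining $\tilde x[i]$, with $\tilde x[0]=0$. Together these are $(d^*,\epsilon)$-private.

Let $\hat\Delta[i]$ maximize $\langle\tilde x[i-1]-\hat x[i-1],z\rangle$ over the points $z\in K[i]$ with $\|z-\tilde\Delta[i]\|_\infty\le\tau$. If there is none, use a fixed point of $K[i]$.

With probability at least $2/3$, every $\Delta[i]$ is a candidate and $\tilde x$ has error at most $2\nu_0$. Put $e=x[i-1]-\hat x[i-1]$ and $v=\Delta[i]-\hat\Delta[i]$. Then $\|v\|_1\le T$, and optimality gives $\langle e,v\rangle\le2\nu_0T$. Thus

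$$\|e+v\|_2^2\le\|e\|_2^2+4\nu_0T+T^2 .$$

The error is at most $\sqrt{n(4\nu_0T+T^2)}$, which gives the bound. It applies to $\mathcal K_+(A)$ because $\mathcal K_+(A)\subseteq\mathcal K(A)$. □

**Proof of Prop. 5.** The parameters follow from the definitions. Let $K'$ be the set of $z\in K$ with $\|z-\tilde\Delta\|_\infty\le\tau$. If $K'$ is empty, (2) is vacuous. Otherwise let $\hat\Delta$ maximize $\theta$ over $K'$.

For $\Delta\in K'$, write $\Delta-\hat\Delta$ as a sum of at most $\|\Delta-\hat\Delta\|_1\le2p\tau$ Graver elements $g\sqsubseteq\Delta-\hat\Delta$. Each $\hat\Delta+g$ lies coordinatewise between $\hat\Delta$ and $\Delta$, and so belongs to $K'$. Therefore $\langle\theta,g\rangle\le0$, and genericity makes the inequality strict.

The nonzero $\theta$-move in the bin of $\pm g$ is whichever of these two vectors has negative inner product with $\theta$. So each $g$ is a $\theta$-move. □

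**Proof of Prop. 6.** A bin contributes width $1$ to each cell of $I\times J$ and $0$ to the other cells. By Vandermonde's identity, the number of bins containing a given cell is

$$\sum_{t\ge1}\binom{k-1}{t}\binom{l-1}{t}=V.\tag{4}$$

This gives $W=V$ and $N\le klV$.

Let $f=\lceil\tilde\Delta-\tau\mathbf 1\rceil^+$ and $K'=\{z\in K:z\ge f\}$. Every $\Delta$ considered in (2) lies in $K'$, so we may assume $K'$ is nonempty. Let $\hat\Delta$ maximize $\theta$ over $K'$.

For such a $\Delta$, the table $\Delta-\hat\Delta$ has zero margins. It is thus a sum of alternating simple cycles $g\sqsubseteq\Delta-\hat\Delta$. Their number is at most

$$\|(\Delta-\hat\Delta)^+\|_1\le\|\Delta-f\|_1\le2p\tau .$$

For each cycle, $g^+$ and $g^-$ are perfect matchings on the same $I\times J$, with $|I|\ge2$. Also $g^-\le(\hat\Delta-\Delta)^+\le\hat\Delta-f$. Hence $\hat\Delta-g^-+q\in K'$ for every perfect matching $q$ on $I\times J$.

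By optimality of $\hat\Delta$, the matching $g^-$ maximizes $\theta$ in its bin. So $g^-=q^*_\beta$, and $g=g^+-g^-$ is a $\theta$-move. □

**Proof of Prop. 7.** Fix a mechanism with error $\alpha$, and assume $\alpha/B+D<H/12$. We build a stream in $\lfloor n/B\rfloor$ rounds of $B$ reads. Our choices depend only on the mechanism's output distributions, so the result is a fixed stream. Accuracy and privacy apply to prefixes, because the mechanism is online and prefixes can be given a common continuation.

*The expected error.* Call a round *live* if all reports before it had error at most $\alpha$. Each round is live with probability at least $2/3$. For the rounds built so far, define

$$m=\frac1B\,\mathbb E\Big[\sum_{\text{live rounds}}\ \sum_{i\in\text{round}}\big(\Delta[i]-\hat\Delta[i]\big)\Big].$$

The live rounds form an initial segment, so the double sum is the error at the end of the last live round. That round starts with error at most $\alpha$ and adds at most $BD$. Whatever choices we make, therefore,

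$$\|m\|_\infty\le\alpha/B+D<H/12.\tag{5}$$

*The potential.* Order the switches by increasing slope $s_t$. Divide $[-H/12,H/12]$ into consecutive intervals $U_t$ of lengths $h_t/6$. Let $\psi$ be the convex function with $\psi(0)=0$ and slope $s_t$ on $U_t$. Put

$$\Phi(m)=\langle\theta,m\rangle+\psi(m_j)+\frac{\sigma}{12}m_j .$$

Then $\Phi(0)=0$ and $\Phi(m)\le S\|m\|_\infty$.

*One round.* Choose $t$ with $m_j\in U_t$. Let $(K,a,a')$ be that switch and $h$ its height. The next round uses $K$ at every read, with true increments either all $a$ or all $a'$.

Let $\pi\ge2/3$ be the probability that the round is live. Define

$$F=\mathbf 1\{\text{the round is live}\}\cdot\frac1B\sum_{i\in\text{round}}\frac{a'_j-\hat\Delta[i]_j}{h}\ \in[0,1].$$

This is the same function of the reports under both choices. Let $f$ and $f'$ be its expectations under $a$ and $a'$. The two streams are at distance at most $\gamma B$, so privacy gives $f'\ge e^{-\epsilon\gamma B}f$.

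Let $\delta$ be the change in $m$. Under $a'$ we have $\delta_j=hf'$, and under $a$ we have $\delta_j=-h(\pi-f)$. In both cases $\langle\theta,\delta\rangle+s_t\delta_j\ge0$, since the true increment maximizes this linear function over the convex hull of $K$.

The function $u\mapsto\psi(u)-s_tu$ is constant on $U_t$ and grows at rate at least $\sigma$ away from it. Hence

$$\Phi(m+\delta)-\Phi(m)\ \ge\ \sigma\,\mathrm{dist}(m_j+\delta_j,U_t)+\frac\sigma{12}\delta_j.\tag{6}$$

If $f\ge1/3$, choose $a'$. The right side of (6) is then at least $\sigma e^{-\epsilon\gamma B}/36$.

If $f<1/3$, choose $a$. Then $-h\le\delta_j\le-h/3$. Since $U_t$ has length $h/6$, the distance in (6) is at least $h/6$. The right side is at least $\sigma h/6-\sigma h/12\ge\sigma/12$.

Each round thus raises $\Phi$ by at least $\sigma e^{-\epsilon\gamma B}/36$. By (5), $\Phi$ never exceeds $S(\alpha/B+D)$. Summing over the rounds proves the claim. □

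**Proof of Prop. 8.** Draw $\theta$ uniformly from $\theta_0+[0,1]^p$. Always $\|\theta\|_1\le Y$ and $|s|\le YD$, so $S\le3YD$.

For distinct differences $g$ and $g'$, the vector $g/g_j-g'/g'_j$ is nonzero and has an entry of magnitude at least $D^{-2}$. Condition on the other coordinates of $\theta$. It follows that the two slopes are within $\sigma$ of each other with probability at most $2\sigma D^2$.

Let $\alpha$ be an achievable error.

(a) There are at most $H^2/2$ pairs, and $D\le\gamma$. So some $\theta$ separates all slopes by $\sigma=1/(2\gamma^2H^2)$.

Put $B=\lfloor\ln n/(2\epsilon\gamma)\rfloor$. Then $B\ge\max\{1,\ln n/(4\epsilon\gamma)\}$ and $e^{\epsilon\gamma B}\le\sqrt n$. For $C$ large, the assumption on $n$ gives

$$\lfloor n/B\rfloor e^{-\epsilon\gamma B}\ge\frac{\epsilon\sqrt n}{\ln n}\ge18\gamma^3H^3Y\ge\frac{3HS}{\sigma}.\tag{7}$$

Prop. 7 now yields $\alpha/B+D\ge H/12$.

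To remove $D$, take a switch with $\|g\|_\infty=D$ and use its set at every read. For each round, consider the stream with increments $a'$ in that round and $a$ elsewhere. Any two of these streams differ by $BD$ at some read.

If $\alpha<BD/2$, the events of being accurate for these streams are disjoint. By privacy, each has probability at least $\frac23e^{-\epsilon\gamma B}$ on the stream whose increments are all $a$. By (7), these probabilities sum to more than $1$, a contradiction.

Hence $D\le2\alpha/B$, and so $\alpha\ge BH/36\ge H\ln n/(144\epsilon\gamma)$. The last inequality of (a) follows from $\ln n\ge2\epsilon\gamma$.

(b) Now all heights are $1$, so there are $H$ switches. Let

$$\mu=\min\Big\{H/2,\ \sqrt{ne^{-\epsilon\gamma}/(3Y)}\Big\}.$$

It suffices to prove $\alpha+1\ge\mu/288$, which is trivial if $\mu<1$. Otherwise put $R=\lfloor\mu\rfloor$ and $\sigma=1/(4R)$, and take any $2R$ switches.

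The expected number of pairs with slopes within $\sigma$ is at most $2R^2\cdot2\sigma=R$. Fix a $\theta$ with at most $R$ such pairs, delete one switch from each pair, and keep $R$ of those remaining. Prop. 7 with $B=1$ gives

$$\alpha+1\ge\min\Big\{\frac R{12},\frac{\mu^2}{144R}\Big\}\ge\frac R{144}\ge\frac\mu{288}.\qquad\square$$

**Proof of Theorem 1.** Choose $j$ attaining $\rho$. For each $g\in\mathcal G(A)$ with $g_j\ne0$, choose its sign so that $g_j>0$, and let

$$K_g=\{z\in\mathbb Z^p:Az=Ag^-,\ 0\le z\le g^++g^-\}.$$

If $z\in K_g$, then $z-g^-\in\ker A$ and $z-g^-\sqsubseteq g$. Minimality of $g$ gives $K_g=\{g^-,g^+\}$. Thus $(K_g,g^-,g^+)$ is a switch for every $\theta$.

Apply Prop. 8(a) with $\theta_0=0$, $H=\rho$ and $Y=p$, noting that $\gamma\le p\rho$. This gives the lower bound. Props. 2, 3 and 5 give the upper bound, since $\ln(npN\kappa)=O(\ln n)$ in the stated range.

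If $A$ is totally unimodular, then $D=1$ and $N\le3^p$. For $\epsilon\le1/\gamma$, the last claim follows from Prop. 8(b) and Props. 2–5. □

**Proof of Theorem 2.** The upper bounds follow from Props. 2, 3, 4 and 6. In (a) we use $l\le2V$ to get $\ln(npN\kappa)=O(\ln n)$. In (b) we use $N\le2^{k+l}$.

For the lower bounds, let $j$ be the cell $(k,1)$. Set $\theta_0(u,v)=3uv$ at the cell in row $u$ and column $v$, so that $Y\le4(kl)^2$. For any $\theta\in\theta_0+[0,1]^p$, rows $u<u'$ and columns $v<v'$,

$$\theta(u,v)+\theta(u',v')-\theta(u,v')-\theta(u',v)\ge3-2>0 .$$

So between any row set and column set of equal size, the order-preserving matching uniquely maximizes $\theta$.

Take $I=\{u_0<\dots<u_t\}$ and $J=\{v_0<\dots<v_t\}$ with $t\ge1$, $u_t=k$ and $v_0=1$. Give these rows and columns total $1$, and all others total $0$. The resulting set $K\in\mathcal T_{k,l}$ consists of the perfect matchings between $I$ and $J$. Put

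$$a=\{(u_i,v_i):0\le i\le t\},\qquad a'=\{(k,1)\}\cup\{(u_i,v_{i+1}):0\le i<t\}.\tag{8}$$

Then $a$ is the best matching that avoids $j$, and $a'$ is the best that contains $j$. The definition of the slope makes them tie, so $(K,a,a')$ is a switch.

The difference $a'-a$ is a single cycle through exactly the rows $I$ and columns $J$. The differences are therefore pairwise non-parallel, and each has $\ell_1$-norm $2t+2\le2k$. By (4) there are $V$ switches.

Apply Prop. 8 with $H=V$, $D=1$ and $\gamma=2k$. Since $2V\ge\max\{l,2^{k/2}\}$, the condition $n\ge(2V/\epsilon)^C$ implies the condition of Prop. 8(a), after enlarging $C$. This proves (a). Prop. 8(b) proves (b).

For (c), keep only the switches with $t=\lceil\ln n/\ln\ln n\rceil$. For large $n$ their number is

$$\binom{k-1}{t}^2\ge\Big(\frac{k-1}t\Big)^{2t}\ge(\ln n)^{2t}\ge n^2 .$$

Now $\gamma=2t+2$, so both $e^{\epsilon\gamma}$ and $Y$ are $n^{o(1)}$. Prop. 8(b) gives error at least $n^{1/2-o(1)}$. □

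**Proof of Theorem 3.** (a) The largest marginal partitions the cells into classes with exact sums, and it determines the other totals. If the kernel is zero, the counters are public. Otherwise the Graver elements are differences of two unit vectors in one class, so $\rho(A)\le p=k^r$. Apply Props. 2, 3 and 5.

(b) First remove the attributes that occur in no member of $\mathcal F$. To do so, fix them to the value $1$ in the input and sum over them in the output. This preserves privacy and consistency, and multiplies the error by at most $k^r$.

No member of $\mathcal F$ contains all the remaining attributes. Let $X$ be a minimal set of them that lies in no member. Then $|X|\ge2$.

Use only inputs in which the attributes outside $X$ have value $1$. The exact marginals and nonnegativity force the reports to have this form too. For such tables, minimality of $X$ implies that the published marginals determine, and are determined by, the sums along the axis-parallel lines of the $X$-table.

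If $|X|=2$, this is $\mathcal T_{k,k}$, and we use the switches (8).

If $|X|\ge3$, regard two attributes of $X$ as row and column, and let $z$ list the others. For each pair $a,a'$ in (8), form a table supported on $z\in\{1,2\}^{|X|-2}$. Its slice at $z$ is $a$ when $z$ has an even number of twos, and $a'$ otherwise. Form a second table by exchanging $a$ and $a'$.

The two tables have equal line sums. Let $G$ be the union of their supports. Every cell outside $G$ lies on a line of sum $0$. Every line meeting $G$ meets it in two cells and has sum $1$. These pairs of cells connect $G$, since they form the product of a cycle and a hypercube. One entry thus determines all the others, so the two tables are the only feasible integer points. They form a switch for every $\theta$, with $j$ the cell in row $k$, column $1$ and slice $z=(1,\dots,1)$.

In both cases there are $V=\binom{2k-2}{k-1}-1$ switches of height $1$, with pairwise non-parallel differences, $D=1$ and $\gamma\le2^rk$. For $n\ge(2^k/\epsilon)^{C_r}$, Prop. 8(a) shows that the original system has error at least $V/(72k^r)\ge4^k/\mathrm{poly}(k)$. □
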